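# Linear estimations of dynamic fixed effects logit models with time effects and misclassified outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that state dependence in the dynamic fixed effects logit model with time effects remains point-identified when every outcome, including the initial one, is misclassified with unknown probabilities. If these probabilities are constant over time, five periods suffice generically and four do not. If they vary freely over time, eight periods generically yield a closed-form root-*N* consistent estimator. Thirteen periods identify state dependence for every parameter value and every distribution of the fixed effects. No validation sample, second measurement or explanatory variable is needed.

## 1 INTRODUCTION

Keane and Sauer (2009) find that a small amount of classification error in reported employment overturns conclusions drawn from a dynamic binary choice model of female labor supply. Reported histories mix state dependence, permanent heterogeneity and false transitions, and they separate the three with a parametric random effects model. However, as shown below, a short panel separates them in the logit model with no restriction on the heterogeneity.

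Our starting point is Kitazawa (2026). For correctly observed outcomes, he treats the coefficients of known moment functions as free parameters and estimates them linearly, with lagged outcomes as instruments. This identifies state dependence and time dummies from five periods, subject to a rank condition. Misclassification acts on the coefficients by an unknown invertible linear map, so this way of estimating survives it. We show that the solutions of the linear equations reveal the map itself. There are three results.

1. With arbitrary period-specific misclassification probabilities, linear equations and two $2\times2$ eigenvalue problems give a root-*N* consistent estimator of state dependence. Its rank condition holds generically with eight periods. With ten periods and suitably varying time dummies, it holds for every fixed effect having at least six support points (Theorem 1).
2. With thirteen periods, state dependence is point-identified with no rank, support or genericity condition (Theorem 2).
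3. With constant misclassification probabilities, the exact number of periods needed for generic identification is five (Theorem 3). This is the number Kitazawa (2026) uses for error-free data.

Earlier identification results for dynamic fixed effects logit models take the outcomes as correctly observed. They include Chamberlain (1985), Honoré and Kyriazidou (2000), Dano (2023), Honoré and Weidner (2025), Dobronyi, Gu, Kim and Russell (2026), and Dano, Honoré and Weidner (2026). Results for latent states, such as Hu (2008), Allman, Matias and Rhodes (2009), Kasahara and Shimotsu (2009), and Hu and Shum (2012), require finitely many latent types or injectivity conditions. Finitely many binary reports cannot meet the latter when the fixed effect is continuous. Feng and Hu (2013) identify classification errors under a Markov-type restriction on the true states, which a fixed effect generally violates. To our knowledge, no earlier result point-identifies state dependence under both unknown misclassification and unrestricted fixed effects.

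Several tools are borrowed. The error-free moment functions are due to Kitazawa (2022) and Honoré and Weidner (2025). The dimension of the span of the error-free likelihood is known from Kruiniger (2020), Dano (2023) and Dobronyi et al. (2026), and we reprove it in the form needed. Past–future matrices and eigenvector recovery are familiar from Hu (2008) and Hsu, Kakade and Zhang (2012). Matching sign changes is a classical argument (Karlin, 1968), as is splitting a space by means of the matrices that preserve it.

Section 2 constructs the linear estimator, section 3 states the identification results, and section 4 concludes. All proofs are in the appendices.

## 2 LINEAR MOMENT CONDITIONS

We observe $N$ independent and identically distributed individuals in periods $t=1,\dots,T$, with $N\to\infty$ and $T$ fixed. The initial period is counted in $T$. The individual subscript is omitted.

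### 2.1 Model with time dummies and misclassification

The true outcomes $y_t\in\{0,1\}$ satisfy

$$
\Pr(y_t=1\mid \eta,y_1,\dots,y_{t-1})=\frac{\exp(\eta+\gamma y_{t-1}+TD_t)}{1+\exp(\eta+\gamma y_{t-1}+TD_t)},\qquad 2\le t\le T. \tag{1}
$$

The distribution $\mu$ of $(\eta,y_1)$ on $\mathbb R\times\{0,1\}$ is unrestricted. Let $k\le\infty$ be the number of support points of $\eta$, and put $\Delta TD_t=TD_t-TD_{t-1}$. Time trends are a special case.

Only reports $z_1,\dots,z_T\in\{0,1\}$ are observed. Given $(\eta,y_1,\dots,y_T)$, they are independent, and $z_t=z$ has probability $M_t(z,y_t)$, where

$$
M_t=\begin{pmatrix}1-\varepsilon_{0t}&\varepsilon_{1t}\\ \varepsilon_{0t}&1-\varepsilon_{1t}\end{pmatrix},\qquad \varepsilon_{0t},\varepsilon_{1t}\ge0,\qquad \varepsilon_{0t}+\varepsilon_{1t}<1. \tag{2}
$$

The last inequality is the usual one (Hausman, Abrevaya and Scott-Morton, 1998) and says that $\det M_t>0$. Misclassification is *constant* if $M_t=M$ is imposed for all $t$.

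A *structure* consists of $\gamma$, the time dummies, the $M_t$ and $\mu$. A parameter is *point-identified* at a structure if it has the same value in every structure giving the same distribution of reports.

Given the other parameters, a statement holds *for generic* $\mu$ if it holds whenever a certain polynomial in the probabilities of $(y_1,\dots,y_T)$ is nonzero, and that polynomial is nonzero for some $\mu$. Such $\mu$ form an open dense set in the weak topology. Competing structures are never required to be generic.

Put

$$a=e^\eta,\qquad c=e^\gamma,\qquad u_t=e^{TD_t},\qquad D=\operatorname{diag}(1,c).$$

We regard a function on $\{0,1\}^L$ as a vector in $(\mathbb R^2)^{\otimes L}$. The basis of $\mathbb R^2$ is $\delta_0,\delta_1$, and $[101]=\delta_1\otimes\delta_0\otimes\delta_1$ is the indicator of the history $101$. The *slices* of $\delta_0\otimes m_0+\delta_1\otimes m_1$ are $m_0$ and $m_1$.

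Let $G^L_{t,y}(a)$ be the distribution of $(y_{t+1},\dots,y_{t+L})$ given $a$ and $y_t=y$. Let $V^L_{t,y}$ be the span of these vectors over all $a>0$. With $\rho=u_{t+3}/u_{t+1}$ and $\xi=u_{t+2}/u_{t+3}$, the *g-form* and *h-form* of Kitazawa (2022) are, up to scale,

$$
\begin{aligned}
g_y&=\rho c^{-y}\big([100]+c\xi[101]\big)+(\xi-1)[001]-[010]-[011],\\
h_y&=\rho^{-1}c^{y}\big(\xi^{-1}[010]+c^{-1}[011]\big)+(\xi^{-1}-1)[110]-[100]-[101].
\end{aligned} \tag{3}
$$

Both are orthogonal to $V^3_{t,y}$.

### 2.2 Linear estimator

Fix $\tau$ with $3\le\tau\le T-3$. Let $H$ be the matrix of joint probabilities with rows indexed by $(z_1,\dots,z_{\tau-1})$ and columns by $(z_\tau,\dots,z_{\tau+3})$. The moment conditions

$$\mathrm E[m(z_\tau,\dots,z_{\tau+3})\mid z_1,\dots,z_{\tau-1}]=0$$

read $Hm=0$. They are linear in the sixteen values of $m$, which serve as transformed parameters.

We show that $\operatorname{rank}H\le12$, and that at rank 12 the row space of $H$ is

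$$
(M_\tau\otimes\dots\otimes M_{\tau+3})\big(\delta_0\otimes V^3_{\tau,0}\ \oplus\ \delta_1\otimes V^3_{\tau,1}\big),\qquad V^3_{\tau,1}=(D\otimes I)V^3_{\tau,0}. \tag{4}
$$

This space splits along its first factor in only one way, which reveals $M_\tau$. Up to scale, only one $2\times2$ matrix carries the first piece into the second, and its eigenvalue ratio is $e^\gamma$.

Let $\hat H$ be the matrix of sample frequencies. Write $\operatorname{pr}_d(X)$ for the orthogonal projector on the $d$ leading right singular vectors of $X$. Norms are Frobenius norms. The *eigenvector matrix* of a $2\times2$ matrix has its eigenvectors as columns, each scaled to sum to one and ordered to give a positive determinant.

**Step 1.** Compute $\hat P=\operatorname{pr}_{12}(\hat H)$.

**Step 2.** Minimize $\|(I-\hat P)(B\otimes I_8)\hat P\|$ over $2\times2$ matrices $B$ with trace zero and norm one. Let $\hat M_\tau$ be the eigenvector matrix of the minimizer.

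**Step 3.** Write $\hat H(\hat M_\tau^{-1}\otimes I_8)^\top=[\hat H_0\ \ \hat H_1]$ and $\hat P_y=\operatorname{pr}_6(\hat H_y)$. Minimize $\|(I-\hat P_1)(C\otimes I_4)\hat P_0\|$ over $2\times2$ matrices $C$ of norm one. Let $\hat M_{\tau+1}$ be the eigenvector matrix of the minimizer, with corresponding eigenvalues $\hat\lambda_0,\hat\lambda_1$. Set

$$\hat\gamma=\log(\hat\lambda_1/\hat\lambda_0).$$

**Step 4** (constant misclassification and $\tau=T-3$). With $\hat M=\hat M_\tau$, solve $\hat H_0\big((\hat M^{-1})^{\otimes3}\big)^\top m=0$ by least squares over

$$m=\alpha_1[100]+\alpha_2[101]+\alpha_3[001]-[010]-[011]. \tag{5}$$

Here $\alpha_1$ estimates $\rho$ and $1+\alpha_3$ estimates $\xi$. Then use $\Delta TD_T=-\log\xi$ and $\Delta TD_{T-1}=\log(\rho\xi)$. For the earlier time dummies, correct the sample distribution by $(\hat M^{-1})^{\otimes T}$ and solve $\mathrm E[g_{y_t}(y_{t+1},y_{t+2},y_{t+3})]=0$ for $\rho$, successively for $t=\tau-1,\dots,1$.

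The minimizers in Steps 2 and 3 are singular vectors of explicit matrices. No search over the parameter space is involved.

**Theorem 1.**

(a) *If $\operatorname{rank}H=12$, then $\gamma\ne0$, and $\gamma$, $M_\tau$ and $M_{\tau+1}$ are point-identified. Their estimators are root-$N$ consistent and jointly asymptotically normal. Under constant misclassification with $\tau=T-3$, the same holds for $\Delta TD_3,\dots,\Delta TD_T$.*

(b) *If $\gamma\neq0$, then $\operatorname{rank}H=12$ in each of the following cases:*

- (i) *$\tau\ge5$ and $\mu$ is generic;*
- (ii) *$\tau\ge7$, $k\ge6$, and $TD_3,\dots,TD_{\tau-1}$ take at least three distinct values;*
- (iii) *$\tau\ge10$ and $k\ge6$.*

The three cases need eight, ten and thirteen periods. Case (ii) covers every continuously distributed fixed effect in a model with a nonzero time trend.

## 3 POINT-IDENTIFICATION

### 3.1 Model with time-varying misclassification

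The rank condition fails if $\gamma=0$ or $k\le5$. State dependence is identified nevertheless.

**Theorem 2.** *Let $T\ge13$.*

(a) *The parameter $\gamma$ is point-identified at every structure.*

(b) *If $\gamma\ne0$, then $M_t$ is point-identified for $10\le t\le T-3$. If also $T\ge16$, so is $\Delta TD_t$ for $12\le t\le T-3$.*

(c) *If $\gamma\ne0$ and misclassification is constant, then $M$, all of $\Delta TD_3,\dots,\Delta TD_T$, and the distribution of $(y_1,\dots,y_T)$ are point-identified.*

In case (c), every quantity identified from error-free data is therefore identified from the reports.

### 3.2 Model with constant misclassification

Let $\theta=(\gamma,\Delta TD_3,\dots,\Delta TD_T,\varepsilon_0,\varepsilon_1)$ and

$$\mathcal L_T=\delta_0\otimes V^{T-1}_{1,0}\oplus\delta_1\otimes V^{T-1}_{1,1}.$$

Let $P_\theta$ be the orthogonal projector on $M^{\otimes T}\mathcal L_T$. The distribution $p_z$ of the reports satisfies the fixed-effect-free moment conditions

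$$(I-P_\theta)\,p_z=0. \tag{6}$$

**Theorem 3.** *Let misclassification be constant.*

(a) *Let $T=5$ and $\gamma\ne0$, and suppose that*

$$TD_t-TD_s\notin\{0,\gamma,-\gamma\}\qquad\text{for }3\le s<t\le5. \tag{7}$$

*For generic $\mu$, the true $\theta$ is the only solution of (6), and hence is point-identified.*

(b) *Let $T=5$. Minimize $\|(I-P_\theta)\hat p_z\|$ over a compact parameter set that excludes $\gamma=0$ and has the true value in its interior. For almost every true $\theta$ and generic $\mu$, the minimizer is root-$N$ consistent and asymptotically normal.*

(c) *Let $T=4$. For almost every $\theta$ and generic $\mu$, the identified set for $\gamma$ contains an open interval.*

Identification in (a) is global. The competing parameter values need not satisfy (7) or have $\gamma\ne0$.

## 4 DISCUSSION AND CONCLUSION

The likelihood of $L$ outcomes spans only $2L$ of the $2^L$ available dimensions, however rich the heterogeneity is. State dependence gives the two true states different spans, and invertible reporting errors cannot erase the difference. This is why the errors can be recovered without recovering the distribution of the fixed effects.

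The results require reporting errors that are conditionally independent over time and do not depend on $\eta$. The numbers eight, ten and thirteen are not claimed to be minimal. The asymptotics are pointwise, and precision should be expected to deteriorate near $\gamma=0$ and near failures of the rank condition. We make no claim about finite-sample performance.

**Postscript 1:** Add $X_t^\top\beta$ to the index in (1), with strictly exogenous $X=(X_1,\dots,X_T)$, and let $\mu$ and the $M_t$ depend arbitrarily on $X$. Conditional on $X$, Theorem 2 applies with $TD_t+X_t^\top\beta$ in place of $TD_t$. Thus $\gamma$ is point-identified, and so is $\Delta TD_t+\Delta X_t^\top\beta$ in the cases and periods listed there. This identifies $\beta$ unless some $b\neq0$ makes $\Delta X_t^\top b$ degenerate in all those periods.

**Postscript 2:** The condition $\gamma\ne0$ in Theorem 2(c) cannot be dropped. Without state dependence and time effects, constant misclassification is absorbed by a change of $\mu$.

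## APPENDICES

Primes denote quantities of a competing structure. A *product vector* is a tensor product of vectors in $\mathbb R^2$.

### A Spans of likelihood vectors

Put $\ell_{sy}(a)=1+c^yu_sa$. Let $\mathcal P_d$ be the polynomials in $a$ of degree at most $d$, and let $Q_s=\operatorname{span}\{\ell_{s1},a\ell_{s0}\}$. A product of spaces of polynomials means the span of the products of their elements.

If $c\ne1$, the two generators of $Q_s$ are coprime. For $d\ge1$, the map $(f_0,f_1)\mapsto\ell_{s1}f_0+a\ell_{s0}f_1$ on $\mathcal P_d^2$ then has a kernel of dimension $d-1$. Hence

$$Q_s\mathcal P_d=\mathcal P_{d+2}\qquad(d\ge1). \tag{8}$$

The Markov property gives

$$\ell_{t+1,y}\,G^L_{t,y}=\delta_0\otimes G^{L-1}_{t+1,0}+c^yu_{t+1}a\;\delta_1\otimes G^{L-1}_{t+1,1}. \tag{9}$$

Let $S^L_{t,y}\subset V^L_{t,y}$ be the span of $G^L_{t,y}(a)$ over the support of $a$ in $(0,\infty)$. If $c=1$, then $G^L_{t,y}(a)$ is a product vector not depending on $y$, and $\dim V^L_{t,y}=L+1$.

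**Lemma 1.** *Let $c\ne1$.*

(i) *The entries of $\ell_{t+1,y}\prod_{s=t+2}^{t+L}(\ell_{s0}\ell_{s1})\,G^L_{t,y}$ span $\mathcal P_{2L-1}$. Hence $\dim V^L_{t,y}=2L$ and $\dim S^L_{t,y}=\min(k,2L)$.*

(ii) *$S^L_{t,1}=(D\otimes I)S^L_{t,0}$, and for $L\ge2$,*
$$S^L_{t,0}+S^L_{t,1}=\delta_0\otimes S^{L-1}_{t+1,0}\oplus\delta_1\otimes S^{L-1}_{t+1,1}.$$

(iii) *Neither of $S^3_{t,0}$ and $S^3_{t,1}$ contains the other.*

*Proof.* Part (i) is clear for $L=1$. By (9), the induction step multiplies $\mathcal P_{2L-3}$ by $Q_{t+2}$, so (8) applies. The dimensions follow by polynomial interpolation.

Part (ii) follows from (9) for $y=0,1$, since $c\ne1$ lets us solve for the two terms on its right side.

In (iii), both spaces have dimension $\min(k,6)$, while their sum has the larger dimension $2\min(k,4)$. ∎

**Lemma 2.** *Let $c\ne1$.*

(i) *The vectors $g_y,h_y$ form a basis of the orthogonal complement of $V^3_{t,y}$.*

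(ii) *The only element of this complement having the form (5) is $g_y$.*

(iii) *If $(B\otimes I)V^3_{t,y}\subset V^3_{t,y}$, then the $2\times2$ matrix $B$ is scalar.*

*Proof.* Under $G^3_{t,y}(a)$, both $\rho c^{-y}([100]+c\xi[101])$ and $[010]+[011]+(1-\xi)[001]$ have mean $au_{t+3}/(\ell_{t+1,y}\ell_{t+3,0})$. The corresponding two parts of $h_y$ both have mean $ac^yu_{t+1}/(\ell_{t+1,y}\ell_{t+3,1})$. So $g_y$ and $h_y$ lie in the complement, which has dimension two.

Put $\kappa=\rho c^{-y}$ and take complex $(\lambda,\nu)\ne(0,0)$. In the order $00,01,10,11$, the slices of $m=\lambda g_y+\nu\kappa h_y$ are

$$
\begin{aligned}
m_0&=\big(0,\ \lambda(\xi-1),\ \nu/\xi-\lambda,\ \nu/c-\lambda\big),\\
m_1&=\kappa\big(\lambda-\nu,\ c\xi\lambda-\nu,\ \nu(1/\xi-1),\ 0\big).
\end{aligned}
$$

Either of $m_0=0$ and $m_1=0$ forces $c=\xi=1$. If the slices are nonzero and proportional, their first and last entries give $\nu=\lambda$ and $\nu=c\lambda$, which is impossible. Thus the slices are always linearly independent. In particular $m\ne0$, which proves (i).

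The form (5) requires $m(010)=m(011)$ and $m(110)=0$. That is, $\nu(1/\xi-1/c)=\nu(1/\xi-1)=0$. So $\nu=0$ and then $\lambda=1$, which proves (ii).

For (iii), suppose $B$ is not scalar, and let $\zeta$ be a complex eigenvalue. Then $B^\top-\zeta I$ has rank one, and $(B^\top-\zeta I)\otimes I$ preserves the complexified complement. It sends $g_y$ to a nonzero vector with dependent slices, a contradiction. ∎

### B On relevance of instruments

Let $\mathcal S$ be the row space of $H$. Put $\mathbf M=M_\tau\otimes\dots\otimes M_{\tau+3}$ and $n=\tau-3$.

**Lemma 3.** *We have $\mathcal S\subset\mathbf M(S^4_{\tau-1,0}+S^4_{\tau-1,1})$. Equality holds in each of the following cases:*

1. *$n\ge7$;*
2. *$c\ne1$, $n\ge4$, and $u_3,\dots,u_{\tau-1}$ take at least three distinct values;*
3. *given each value of $y_1$, $a$ has at most $n+1$ support points.*

*Proof.* Let $H^*$ be the counterpart of $H$ for the true outcomes. Then

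$$H=(M_1\otimes\dots\otimes M_{\tau-1})\,H^*\,\mathbf M^\top,$$

so $\mathcal S$ is $\mathbf M$ times the row space of $H^*$. Each row of $H^*$ is an integral of vectors $G^4_{\tau-1,j}(a)$, which gives the inclusion.

For equality, let $H^*m=0$ and put $\psi_j(a)=m^\top G^4_{\tau-1,j}(a)$. We must show that $\psi_0$ and $\psi_1$ vanish on the support of $a$. Each $\psi_j$ is an element of $\mathcal P_7$ divided by a positive function.

Put $w_s=a\ell_{s0}/\ell_{s1}$. It is strictly increasing on $(0,\infty)$, because $a/\ell_{s1}$ and $\ell_{s0}$ are positive and strictly increasing. For a history with $y_1=i$ and $y_{\tau-1}=j$, the probability $\Pr(y_2,\dots,y_{\tau-1}\mid a,y_1)$ equals a positive constant, depending on the history, times

$$b_{ij}(a)\prod_{s=2}^{\tau-2}w_{s+1}(a)^{y_s},\qquad b_{ij}=\frac{a^j}{\ell_{2i}\prod_{s=3}^{\tau-1}\ell_{s0}}>0.$$

Let $\mu_i$ be the sub-probability distribution of $a$ on $\{y_1=i\}$. Linear combinations of the equations $H^*m=0$ give

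$$\int b_{ij}\,F\,\psi_j\,d\mu_i=0 \tag{10}$$

for every polynomial $F$ in the $n$ functions $w_3,\dots,w_{\tau-1}$ that has degree at most one in each. The integrand is bounded, since $b_{ij}F$ is a linear combination of probabilities.

*Case 1.* Let $a_1,\dots,a_d$, with $d\le7$, be the positive points at which $\psi_j$ changes sign. Take

$$F(a)=\prod_{l=1}^d\big(w_{l+2}(a)-w_{l+2}(a_l)\big). \tag{11}$$

Then $F\psi_j$ has one sign and vanishes only where $\psi_j$ does. By (10) and continuity, $\psi_j=0$ on the support of $\mu_i$, for $i=0,1$.

*Case 2.* Let $u_r,u_s,u_t$ be distinct. The quadratic

$$q_{rs}=1+c(u_r+u_s)a+cu_ru_sa^2=\ell_{r1}+cu_s\,a\ell_{r0}$$

lies in $Q_r\cap Q_s$. Also $Q_r+Q_s=\mathcal P_2$, because $\ell_{r1}\notin Q_s$. Hence $Q_rQ_s\supset q_{rs}\mathcal P_2$, and likewise $Q_rQ_t\supset q_{rt}\mathcal P_2$. Since $q_{rs}$ and $q_{rt}$ span $Q_r$, (8) gives

$$Q_rQ_sQ_t\supset q_{rs}\mathcal P_4+q_{rt}\mathcal P_4=\mathcal P_6.$$

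Therefore $Q_3\cdots Q_{\tau-1}=\mathcal P_{2n}\supset\mathcal P_7$. The admissible $F$ are exactly the elements of this space divided by $\prod_{s=3}^{\tau-1}\ell_{s1}$. So we may take $F$ to be $\psi_j$ times a positive function, and conclude as in Case 1.

*Case 3.* Use (11) with $a_1,\dots,a_d$ running through all but one of the support points of $\mu_i$. Then (10) shows that $\psi_j$ vanishes at the remaining point. ∎

### C Estimators for original parameters

Write $S_y=S^3_{\tau,y}$. If $c\ne1$, Lemma 1(ii) shows that equality in Lemma 3 means

$$\mathcal S=\mathbf M(\delta_0\otimes S_0\oplus\delta_1\otimes S_1),\qquad\dim\mathcal S=2\min(k,6). \tag{12}$$

**Lemma 4.** *If $c\ne1$ and (12) holds, then $(B\otimes I)\mathcal S\subset\mathcal S$ if and only if $M_\tau^{-1}BM_\tau$ is diagonal. Hence $\mathcal S$ determines $M_\tau$ and both spaces $(M_{\tau+1}\otimes M_{\tau+2}\otimes M_{\tau+3})S_y$.*

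*Proof.* Put $\tilde B=M_\tau^{-1}BM_\tau$. The inclusion is equivalent to $\tilde B_{10}S_0\subset S_1$ and $\tilde B_{01}S_1\subset S_0$. By Lemma 1(iii), this means that both off-diagonal entries vanish.

So the solutions with trace zero are the multiples of $M_\tau\operatorname{diag}(1,-1)M_\tau^{-1}$, whose eigenvector matrix is $M_\tau$. The two spaces are the sets of slices of $(M_\tau^{-1}\otimes I)\mathcal S$. ∎

**Proof of Theorem 1.** (a) By Lemma 3, $\operatorname{rank}H\le5$ if $c=1$, and $\operatorname{rank}H\le2\min(k,6)$ otherwise. Rank 12 therefore implies $c\ne1$, $S_y=V^3_{\tau,y}$ and (12), which is (4).

Apply the steps to the population distribution. By Lemma 4, the linear equations of Step 2 have a one-dimensional solution space and return $M_\tau$. The row space of $H_y$ is $(M_{\tau+1}\otimes M_{\tau+2}\otimes M_{\tau+3})V^3_{\tau,y}$, of dimension six.

A matrix $C$ solves the equations of Step 3 if and only if $(D^{-1}M_{\tau+1}^{-1}CM_{\tau+1})\otimes I$ preserves $V^3_{\tau,0}$. By Lemma 2(iii), $C$ is then a multiple of $M_{\tau+1}DM_{\tau+1}^{-1}$. So Step 3 returns $M_{\tau+1}$ and $\gamma$.

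In Step 4, the least squares problem has the unique exact solution $g_0$, by Lemma 2(ii). In each subsequent equation, $c$ and $\xi$ are already known, and the coefficient of $\rho$ is $\mathrm E\big[c^{-y_t}([100]+c\xi[101])\big]>0$. The equation thus yields $\Delta TD_{t+2}=\log(\rho\xi)$.

Any observationally equivalent structure has the same $H$, so the same steps return its parameters. This proves identification.

At the population value, each singular subspace used is separated by a gap in the singular values. Each $2\times2$ matrix has distinct real eigenvalues and eigenvectors with nonzero sums. The sign of a minimizer affects neither its eigenvectors nor its eigenvalue ratio. Hence the estimators are smooth functions of the sample frequencies near the truth. The multinomial central limit theorem and the delta method complete (a).

(b) Cases (iii) and (ii) follow from (12) and Cases 1 and 2 of Lemma 3. For (i), take $\mu$ with three values of $\eta$ when $y_1=0$ and three other values when $y_1=1$. Since $n\ge2$, Case 3 gives rank 12. Some $12\times12$ minor of $H^*$ is then the required polynomial. ∎

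### D On identification without rank conditions

**Proof of Theorem 2.** Take two observationally equivalent structures. For $\tau\ge10$, equality holds in Lemma 3 for both.

*The case $\gamma=0$.* Suppose $c'=1$ and $c\ne1$, and take $\tau=10$. By the primed structure, $\mathcal S$ has dimension at most five and contains a nonzero product vector. By (12), $k\le2$, and some $S_y$ contains a nonzero product vector.

Let $a_i$ be the support points. By Lemma 1(ii), the $2k$ vectors $G^2_{\tau+1,0}(a_i)$ and $G^2_{\tau+1,1}(a_i)$ span a space of dimension $2k$, so they are independent. By (9), every nonzero element of $S_y$ then has independent slices. A product vector does not, which is a contradiction. So $c=1$ if and only if $c'=1$.

From now on, $c,c'\ne1$. By (12), $\min(k,6)=\min(k',6)$.

*State dependence.* If $k\ge6$, Theorem 1 gives $c=c'$. Otherwise $k=k'\le5$, and Case 3 of Lemma 3 gives (12) at both $\tau=9$ and $\tau=10$. Lemma 4 yields $M_9=M_9'$ and $M_{10}=M_{10}'$. It also shows that the spaces

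$$Z_y=(I\otimes M_{11}\otimes M_{12})S^3_{9,y}$$

are the same in both structures. By Lemma 1(ii), $Z_1=(D\otimes I)Z_0=(D'\otimes I)Z_0$.

If $c\neq c'$, then $Z_0$ is invariant under the nonscalar diagonal matrix $D^{-1}D'$ acting on the first factor. It is then invariant under every diagonal matrix, so $Z_1=Z_0$. This contradicts Lemma 1(iii), and (a) follows.

*Misclassification.* Lemma 4 gives $M_\tau=M'_\tau$ for $10\le\tau\le T-3$.

*Time dummies.* Suppose $\tau\ge10$ and the structures share $M_\tau,\dots,M_{\tau+3}$. Then they share $S_0$. We claim that they share $\Delta TD_{\tau+2}$ and $\Delta TD_{\tau+3}$. Write $G=G^3_{\tau,0}$.

First let $k\ge3$. The mean of any function of the form (5) under $G(a)$ is

$$\frac{a\,q(a)}{\ell_{\tau+1,0}\,\ell_{\tau+2,0}\,\ell_{\tau+2,1}\,\ell_{\tau+3,0}},\qquad q\in\mathcal P_2.$$

For $g_0'$, this mean vanishes at three positive points, hence identically. Lemma 2(ii) gives $g_0'=g_0$, so $(\rho',\xi')=(\rho,\xi)$.

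Now let $k\le2$, and let $a'$ be a support point of the primed structure. If $k=2$, write $G'(a')=\lambda_1G(a_1)+\lambda_2G(a_2)$. Fixing the middle outcome at 0 turns $G(a)$ into a positive multiple of the rank-one matrix

$$(1,\ u_{\tau+1}w_{\tau+2}(a))\otimes(1,\ u_{\tau+3}a).$$

Both factors change direction between $a_1$ and $a_2$. The corresponding matrix for $G'(a')$ also has rank one, so $\lambda_1\lambda_2=0$.

Thus, for $k=2$ as for $k=1$, the probability vector $G'(a')$ equals some $G(a_i)$. Their transition odds agree, so $a'u_s'=a_iu_s$ for $s=\tau+1,\tau+2,\tau+3$. This proves the claim.

Applying the claim for $10\le\tau\le T-6$ gives (b). Under constant misclassification, $M=M'$, and inverting $M^{\otimes T}$ identifies the distribution of the true outcomes. The claim at $\tau=T-3$ and the backward recursion of Step 4 then give (c). That recursion needs no rank condition. ∎

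### E On five periods

We use $c$, the ratios of the $u_t$, and $(\varepsilon_0,\varepsilon_1)$ as coordinates, so all sets below are semialgebraic. Two standard facts are needed (Bochnak, Coste and Roy, 1998, Chapters 2 and 9). The union of a semialgebraic family has dimension at most that of its index set plus the largest dimension of a member. A semialgebraic set has the same dimension as its Zariski closure.

**Proof of Theorem 3(a).** Fix the true $\theta$. For a competitor $\theta'$, put $K=M^{-1}M'$. Let $\mathcal L'_t$ denote $K^{\otimes t}$ applied to the competitor's version of $\mathcal L_t$. If $p\in\mathcal L_5$ is the distribution of the true outcomes, then $\theta'$ solves (6) if and only if $p\in\mathcal L_5'$.

Since $\dim\mathcal L_5=16$, it suffices to prove

$$\dim\bigcup_{\theta'\ne\theta}(\mathcal L_5\cap\mathcal L_5')\le15. \tag{13}$$

Indeed, the union is a cone, so its section at total mass one then has dimension at most 14. The attainable $p$ form a convex set of dimension 15.

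Competitors with $c'=1$ form a five-dimensional set and have $\dim\mathcal L_5'=10$. They respect (13). Assume $c'\ne1$ from now on.

*Reduction to two four-dimensional spaces.* For $t=4,5$, summing out the last outcome maps $\mathcal L_t$ onto $\mathcal L_{t-1}$, with a kernel of dimension four. To find the kernel, clear denominators in $G^{t-1}_{1,i}(a)$. With $y_1=i$, the resulting entries are

$$\prod_{s=2}^t(c^{y_{s-1}}u_sa)^{y_s}\prod_{s=3}^t\ell_{s,1-y_{s-1}}(a).$$

This polynomial vector lies in $V^{t-1}_{1,i}$ for every real $a$. At $a=-1/(c^ju_t)$, it vanishes unless $y_{t-1}=j$, and it depends on $y_t$ through $(-1)^{y_t}$. So the kernel is $R_t\otimes(1,-1)$, where

$$R_t=\operatorname{span}\{\delta_i\otimes\Pi^t_{ij}\otimes\delta_j:\ i,j\in\{0,1\}\},$$

$$\Pi^4_{ij}=D^{i+j}v_j^{2,4},\qquad \Pi^5_{ij}(y_2,y_3)=c^{y_2y_3}\,(D^iv_j^{2,5})(y_2)\,(D^jv_j^{3,5})(y_3),$$

$$v_j^{s,t}=\Big(1-c^{1-j}\frac{u_{s+1}}{u_t},\ \ -c^{-j}\frac{u_s}{u_t}\Big(1-c^{-j}\frac{u_{s+1}}{u_t}\Big)\Big).$$

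The vectors $v_j^{s,t}$ are nonzero whenever $c\ne1$, so the description also applies to the competitor. Let $R_t'$ be $K^{\otimes(t-1)}$ applied to its version of $R_t$, and put $d_t=\dim(R_t\cap R_t')$.

The columns of $K$ sum to one. So $K$ is compatible with summing out an outcome and preserves the line through $(1,-1)$. Summing out twice and using $\dim\mathcal L_3=8$ gives

$$\dim(\mathcal L_5\cap\mathcal L_5')\le8+d_4+d_5. \tag{14}$$

*Properties of the true parameter.* By (7), all entries of $v_j^{2,4}$, $v_j^{2,5}$ and $v_j^{3,5}$ are nonzero. This has three consequences.

- For each $j$, the vectors $\Pi^4_{0j}$ and $\Pi^4_{1j}$ are independent.
- Each $\Pi=\Pi^5_{ij}$ has cross-ratio $\Pi(0,0)\Pi(1,1)/(\Pi(0,1)\Pi(1,0))=c$, and so has rank two as a matrix.
- The four vectors $\Pi^5_{ij}$ are independent.

For the last one, divide by $c^{y_2y_3}$. For fixed $j$, the first factors $v_j^{2,5}$ and $Dv_j^{2,5}$ are independent. The second factors $v_0^{3,5}$ and $Dv_1^{3,5}$ have determinant $u_3u_4(c-1)^2/(cu_5^2)\ne0$.

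*Claim 1: if $M'\ne M$, then $d_4\le2$ and $d_5\le1$.*

The matrix $K^{-1}\neq I$ has unit column sums and a positive determinant. It is therefore neither diagonal nor antidiagonal, and it has a row $(n_0,n_1)$ with both entries nonzero.

Apply this row to the first factor. It sends $\sum\lambda_{ij}\,\delta_i\otimes\Pi^4_{ij}\otimes\delta_j$ to $\sum\lambda_{ij}n_i\,\Pi^4_{ij}\otimes\delta_j$, so it is injective on $R_4$. It sends $R_4'$ into a two-dimensional space. Hence $d_4\le2$.

Next apply the row to both the first and the last factor. It sends the general element of $R_5$ to $\sum\lambda_{ij}n_in_j\Pi^5_{ij}$, so it is injective on $R_5$. It sends $R_5'$ into a line. Hence $d_5\le1$.

*Claim 2: $d_4>0$ is a nontrivial algebraic condition on $(M',c',u_2'/u_4',u_3'/u_4')$, and it remains nontrivial on $\{M'=M\}$.*

The condition is the vanishing of the determinant of the eight spanning vectors of $R_4$ and $R_4'$. Change only $u_2$ in the true parameter. Then the competitor's $\Pi^4_{ij}$ is $\operatorname{diag}(1,u_2'/u_2)\Pi^4_{ij}$, which is not proportional to $\Pi^4_{ij}$. So $d_4=0$ at this point.

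*Claim 3: given $(M',c',u_2',u_3',u_4')$, we have $d_5=0$ for all but finitely many $u_5'$.*

The spanning vectors of $R_5'$ are polynomial in $1/u_5'$. At $1/u_5'=0$, they span $\mathbb R^2\otimes K\delta_0\otimes K\delta_0\otimes\mathbb R^2$. This space meets $R_5$ only in zero, because each $\Pi^5_{ij}$ has rank two. So some $8\times8$ minor of the spanning vectors of $R_5$ and $R_5'$ is a nonzero polynomial in $1/u_5'$.

*Claim 4: if $M'=M$, then $d_5\in\{0,2,4\}$. Among such $\theta'$, the set with $d_5>0$ has dimension at most one, and the set with $d_5=4$ is finite.*

Here $d_5$ counts the pairs $(i,j)$ for which the two versions of $\Pi^5_{ij}$ are proportional. For such a pair, the cross-ratios give $c'=c$. The two versions of $v_j^{2,5}$ are then proportional, as are those of $v_j^{3,5}$. So the pair $(1-i,j)$ also counts.

Normalize $u_5'=1$. The ratio of the entries of the competitor's $v_j^{s,5}$ is $u_s'$ times a function of $u'_{s+1}$, and it must equal a given nonzero number. Thus $u_4'$ determines $u_3'$, and then $u_2'$.

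If both values of $j$ count, dividing the two ratios for $s=3$ fixes the value of

$$\frac{(1-u_4')^2}{(1-cu_4')(1-u_4'/c)}.$$

This rational function is nonconstant, so only finitely many $u_4'$ are possible.

*Counting dimensions.* The claims give the following bounds.

| Set of competitors | Dimension at most | $d_4+d_5$ at most |
|---|---|---|
| $M'\ne M$, $d_4=0$ | 6 | 1 |
| $M'\ne M$, $d_4>0$, $d_5=0$ | 5 | 2 |
| $M'\ne M$, $d_4>0$, $d_5>0$ | 4 | 3 |
| $M'=M$, $d_4=d_5=0$ | 4 | 0 |
| $M'=M$, $d_4>0$, $d_5=0$ | 3 | 4 |
| $M'=M$, $d_5=2$ | 1 | 6 |

In each row, the two numbers sum to at most seven. By (14), each row contributes dimension at most 15 to (13).

Finitely many competitors remain, namely those with $M'=M$ and $d_5=4$. For them it is enough to show that $\mathcal L_5'\ne\mathcal L_5$. By summing out and slicing, $\mathcal L_5$ determines $V^3_{1,0}$ and $V^3_{2,0}$. By Lemma 2(ii), these determine $c$ and all ratios of the $u_t$. So equality would imply $\theta'=\theta$. This proves (13). ∎

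**Proof of Theorem 3(b).** Consider interior parameter values with $\gamma\ne0$, where $P_\theta$ is smooth. The pairs $(\theta,p_z)$ satisfying (6), with $p_z\in\mathbb R^{32}$, form a 22-dimensional manifold. Let $J$ be the Jacobian of (6) with respect to $\theta$. The projection $(\theta,p_z)\mapsto p_z$ has an injective differential exactly when $\operatorname{rank}J=6$.

Suppose $\operatorname{rank}J<6$ on a nonempty open set. By the constant rank theorem, every point of some smaller open set would share its $p_z$ with another parameter value. This contradicts (13).

The semialgebraic set $\{\operatorname{rank}J<6\}$ therefore has dimension at most 21. For almost every $\theta$, some $6\times6$ minor of $J$ is then a nonzero homogeneous polynomial on $M^{\otimes5}\mathcal L_5$. So $\operatorname{rank}J=6$ for generic $\mu$.

Part (a), continuity and compactness give consistency. A consistent minimum distance estimator with an interior true value, smooth moments, a full-rank Jacobian and asymptotically normal sample moments is root-$N$ asymptotically normal (Newey and McFadden, 1994, Theorem 3.2). ∎

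### F On four periods

**Proof of Theorem 3(c).** We may assume $c\ne1$ and $\varepsilon_0,\varepsilon_1>0$. Let $p\in\mathcal L_4$ be the distribution of the true outcomes. Parametrize $M'$ near $M$ by

$$(M')^{-1}M=\begin{pmatrix}1-e_0&e_1\\ e_0&1-e_1\end{pmatrix},\qquad p'=\big((M')^{-1}M\big)^{\otimes4}p.$$

By Lemma 2(i), $p'$ lies in the competitor's version of $\mathcal L_4$ if and only if

$$(\delta_y\otimes g_y')^\top p'=(\delta_y\otimes h_y')^\top p'=0,\qquad y=0,1. \tag{15}$$

Consider the determinant of the Jacobian of (15) with respect to $(e_0,e_1,\rho',\xi')$ at the true value. It is a homogeneous polynomial in $p\in\mathcal L_4$. To see that it is nonzero, evaluate it at

$$p=\delta_0\otimes([000]+[111])+s\,\delta_1\otimes\big((c/\rho)[100]+\xi[010]+[001]\big).$$

This vector belongs to $\mathcal L_4$. Indeed, $[000]$ and $[111]$ are the limits of $G^3_{1,y}(a)$ as $a\to0$ and $a\to\infty$. The last bracket is proportional to the derivative of $G^3_{1,1}$ at $a=0$, up to a multiple of $[000]$.

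At this $p$, the equations for $y=0$ have zero derivatives in $(\rho',\xi')$, so the Jacobian is block triangular. The diagonal block for $y=0$ and $(e_0,e_1)$, and that for $y=1$ and $(\rho',\xi')$, are

$$
\begin{pmatrix}\rho+\xi-2&c\rho\xi-1\\[2pt] \frac1{\rho\xi}-1&\frac1{c\rho}+\frac1\xi-2\end{pmatrix}+O(s),
\qquad
s\begin{pmatrix}\frac1\rho&1\\[2pt] -\frac c{\rho^2}&-\frac c{\rho\xi}\end{pmatrix}.
$$

At $\rho=1$, their determinants are $(\xi-1)(c-1)^2/c+O(s)$ and $s^2c(1-1/\xi)$. Both are nonzero if $\xi\ne1$ and $s\ne0$ is small. The full determinant is rational in $(c,\rho,\xi)$. It is therefore nonzero for almost every $\theta$ and generic $\mu$.

For such $\theta$ and $\mu$, the implicit function theorem solves (15) for every $c'$ near $c$, with $\theta'\to\theta$ and $p'\to p$ as $c'\to c$. It remains to show that $p'$ is generated by a probability distribution $\mu'$.

The attainable $p$ form the convex hull of the vectors $\delta_y\otimes G^3_{1,y}(a)$. This set is semialgebraic, so for generic $\mu$, the vector $p$ lies in its relative interior. Then $p$ is a finite combination of such vectors, with strictly positive weights, in which a basis of $\mathcal L_4$ occurs.

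Keep the same points $(a,y)$ under $\theta'$ and adjust the weights on the basis to represent $p'$. For $c'$ near $c$, the weights remain positive. They sum to one because $p'$ does. This defines $\mu'$, and $(M')^{\otimes4}p'=M^{\otimes4}p$. Hence every $\gamma'$ near $\gamma$ is observationally equivalent to $\gamma$. ∎
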